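\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\qed}{\hfill$\diamond$\medskip}

\begin{document}
\title{Homomorphism to a Fixed Digraph with a Weak Near Unanimity Polymorphism: Faster than Matrix Multiplication unless $\omega=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a fixed digraph with a weak near unanimity polymorphism. We give a zero-error randomized algorithm that decides whether an $n$-vertex digraph has a homomorphism to $H$ in expected time $n^{\tau+o(1)}$. The exponent $\tau$ depends on $H$. It is strictly smaller than the matrix multiplication exponent $\omega$ if $\omega>2$, and equals $2$ otherwise. The same holds for every fixed finite constraint language with such a polymorphism, with $n$ counting variables and constraints. For fixed $H$ this improves the exponent $4$ stated by Feder, Kinne, Murali and Rafiey.
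\end{abstract}

\section{Introduction}

Digraphs in this paper are finite and may have loops. We write $V(G)$ for the vertex set of $G$ and $|G|$ for its size. A \emph{homomorphism} from $G$ to $H$ is a map $V(G)\to V(H)$ that takes arcs to arcs. For a fixed $H$, the problem $HOM(H)$ is to decide whether an input $G$ has such a map. Replacing $H$ by a finite relational structure $\mathbb H$ with finitely many relations gives the constraint satisfaction problem $CSP(\mathbb H)$.

Feder and Vardi \cite{FV} conjectured that each of these problems is in $P$ or is $NP$-complete. The dividing line is algebraic. A \emph{polymorphism} of $H$ is a homomorphism $\phi:H^k\to H$. It is a \emph{weak near unanimity} (weak NU) operation if $k\ge2$ and
\[
\phi(a,\dots,a)=a,\qquad \phi(b,a,\dots,a)=\phi(a,b,a,\dots,a)=\dots=\phi(a,\dots,a,b)
\]
for all $a,b$. If the core of the target has no weak NU polymorphism, the problem is $NP$-complete \cite{BJK,MM}. Bulatov \cite{Bul} and Zhuk \cite{Zhuk} proved that otherwise it is in $P$.

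We are interested in the degree of the polynomial. In the bounds of \cite{Bul,Zhuk}, and for Zhuk's recent universal algorithm \cite{Zhuk26}, it grows with the target. Bodirsky \cite{Bod} removed this dependence with the bound $\widetilde O(d^{O(d)}N^6)$, where $d$ is the size of the target and $N$ is the input length. Feder, Kinne, Murali and Rafiey \cite{FKMR} state the bound $O(|G|^4|H|^{k+4})$ for digraphs. Willard \cite{Wil} refuted early versions of that paper, and we use nothing from it.

These problems include linear equations over finite fields, so the cost of Gaussian elimination is a natural benchmark. Let $\omega\in[2,3]$ be such that $n\times n$ matrices over every prime field can be multiplied with $n^{\omega+o(1)}$ operations. One can take $\omega<2.38$ \cite{CW}. A bound $n^{a+o(1)}$ means $O(n^{a+\eta})$ for every fixed $\eta>0$. We prove the following.

\begin{theorem}\label{main}
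For every digraph $H$ with a weak NU polymorphism there is an integer $c\ge1$ such that a zero-error randomized algorithm decides $HOM(H)$ in expected time $|G|^{\tau+o(1)}$, where
\[
\tau=\omega-(\omega-2)\Big(\frac{\omega-2}{\omega-1}\Big)^{c}.
\]
In particular, $\tau<\omega$ if $\omega>2$, and $\tau=2$ if $\omega=2$.
\end{theorem}

\begin{theorem}\label{csp}
For every finite structure $\mathbb H$ with finitely many relations and a weak NU polymorphism, the same conclusion holds for $CSP(\mathbb H)$, with $|G|$ replaced by the number of variables plus the number of constraints.
\end{theorem}

Theorem \ref{main} allows $G$ to be dense. A target can be replaced by its core, so the theorems cover the whole tractable side of the dichotomy. They concern the decision problem for a fixed target. We do not optimize $c$ or the hidden constants, and the gap $\omega-\tau$ may be very small.

\paragraph{High Level View}
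We keep a list of possible images for each vertex and each pair of vertices, and shrink the lists. Our test is the \emph{word test}, which comes from work of Barto, Kompatscher and Zhuk (see \cite{Zhuk26}) and was cast as a subgroup problem in \cite{Bod}. In \cite{Bod} it is run on the whole instance, once for each vertex and value, in each round. We show that it suffices to run it on certain subinstances, the \emph{strands}, which have $O(|G|)$ vertices in total.

\paragraph{Preprocessing}
Each pair list yields implications of the form ``if $x$ maps into $A$ then $y$ maps into $B$''. The statements in a strong component of this implication digraph are equivalent, and we delete the pairs that contradict such an equivalence. The components are the strands. They are relatives of Bulatov's strands \cite{Bul} and of the unlinked subinstances of Zhuk \cite{Zhuk}.

\paragraph{After Preprocessing}
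We ask only one yes-or-no question about each strand. A negative answer deletes a value at \emph{every} vertex of the strand, which pays for the work done. Two things then have to be proved. First, these few questions suffice; the main step is Lemma \ref{absorb}. Second, a word test is cheaper than matrix multiplication. It reduces to boundedly many linear systems, which may be dense. We never write their matrices down. Each is applied through the solvers for the earlier ones and is solved by the block Krylov method of Eberly et al.\ \cite{EGGSV}, with a block size that grows from one system to the next.

\section{Necessary Definitions}

Fix $d$ and $k$. An \emph{algebra} is a nonempty finite set with a single $k$-ary weak NU operation, always written $\phi$. A \emph{polynomial} is a term operation with some arguments replaced by constants.

\begin{dfn}[network]
A network has $n$ vertices. Each vertex $x$ has an algebra $\mathbf A_x$ on a subset of $[d]=\{1,\dots,d\}$ and a list $L(x)\subseteq\mathbf A_x$. Each pair has a list $L(x,y)\subseteq\mathbf A_x\times\mathbf A_y$, where $L(y,x)$ is the converse of $L(x,y)$ and $L(x,x)=\{(a,a):a\in L(x)\}$. A solution is a map $g$ with $(g(x),g(y))\in L(x,y)$ for all $x,y$.
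\end{dfn}

The \emph{initial} lists are required to be closed under $\phi$. Later lists need not be.

\begin{dfn}[stable network, strand]
The implication digraph has the nodes $(x,A)$ with $A\subseteq[d]$. It has an arc from $(x,A)$ to $(y,B)$ if every $(a,b)\in L(x,y)$ with $a\in A$ has $b\in B$. The network is stable if
\begin{itemize}
\item[(S1)] the first projection of $L(x,y)$ is $L(x)$, for all $x,y$; and
\item[(S2)] if $(x,A)$ and $(y,B)$ lie in one strong component, then $a\in A\Leftrightarrow b\in B$ for all $(a,b)\in L(x,y)$.
\end{itemize}
Let the network be stable with nonempty lists, and let $\sigma$ be a strong component. For $(x,A)\in\sigma$ the set $A_x=A\cap L(x)$ depends only on $x$ and $\sigma$. These sets are all empty or all nonempty. In the latter case $\sigma$ is a strand, and its size is the number of vertices $x$ occurring in it.
\end{dfn}

\paragraph{Words}
Let $\Pi$ be the product of one copy of each supernilpotent algebra with at most $d$ elements. (What we need about supernilpotence is stated in Section \ref{correct}.) Put $r=\max(2,d,|\Pi|)$, and let $P$ be the product of the primes up to $r$.

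For a finite alphabet $A$, identify two words if each word of length at most $r$ occurs in them as a subsequence equally often modulo $P$. Let $F(A)$ be the resulting monoid. The map $a\mapsto1+a$ embeds it in the units of the free ring $\mathbb Z_P\langle A\rangle$ truncated above degree $r$. Hence $F(A)$ is a finite nilpotent group, every prime dividing its order divides $P$, and every map $A\to F(B)$ extends to a homomorphism $F(A)\to F(B)$. For a one-letter alphabet the group is cyclic, of some order $q$ divisible by $P$. The \emph{degree} of a word is its length modulo $q$. Let $W(A)\subseteq F(A)$ be the set of elements of degree $1$.

A map $A\to B$ induces a map $W(A)\to W(B)$. For $w\in W(A)$ and $w'=b_1\cdots b_\ell\in W(B)$, define $w\otimes w'\in W(A\times B)$ by substituting $(a,b_1)\cdots(a,b_\ell)$ for each letter $a$ of $w$. This product is associative and commutes with maps of alphabets.

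\begin{dfn}[word test]
For distinct vertices $x,y$ of a strand, let $K_{xy}\le F(A_x)\times F(A_y)$ be generated by $L(x,y)\cap(A_x\times A_y)$. The strand passes if there are $\nu_x\in W(A_x)$ with $(\nu_x,\nu_y)\in K_{xy}$ for all such $x,y$.
\end{dfn}

The correctness proof needs constraints of higher arity as well.

\begin{dfn}[system, block]
A shape is a finite bipartite graph whose nodes are called variables and constraints. A system $X$ on it has a nonempty finite set $X_v$ at each node and a surjection $\pi:X_c\to X_x$ for each constraint $c$ and adjacent variable $x$. A solution is a choice of one element at each node that is compatible with the maps $\pi$.

For a connected set $J$ of nodes, consider the equivalence on the disjoint union of the $X_v$, $v\in J$, generated by $a\sim\pi(a)$ along the edges inside $J$. Its classes are the blocks on $J$.
\end{dfn}

A \emph{morphism} of systems is a family of maps commuting with $\pi$. A \emph{subsystem} is a family of nonempty subsets mapped onto each other by $\pi$. Products are taken node by node. Each block on $J$ is a subsystem of the restriction $X|J$. A system on a connected shape is \emph{linked} if it is a single block. We say that $X$ \emph{passes} if the system $W(X)$, with the sets $W(X_v)$, has a solution.

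A \emph{lift} of a walk $Q$ in the shape assigns an element to each position of the walk so that consecutive elements are related by $\pi$. Let $A+Q$ be the set of ends of lifts that start in $A$. The first condition below is a form of the Prague condition of Barto and Kozik \cite{BK14}.

\begin{dfn}[Prague, certified]
A system is Prague if for every closed walk $Q$, with first node $v$ and node set $J$, every set $A\subseteq X_v$ with $A+Q=A$ is the part at $v$ of a union of blocks on $J$. It is certified if it is Prague and every block, on every connected set, passes.
\end{dfn}

\subsection{Main Procedures}

\textsc{PreProcessing} deletes values and pairs that violate (S1) or (S2) until the network is stable. \textsc{WordTest} decides whether a strand passes; it is constructed in Lemma \ref{test}.

\begin{algorithm}[H]
\caption{The main algorithm.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the lists $L$ of a network
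\Loop
\State \Call{PreProcessing}{$L$}
\If{some list is empty} \Return no \EndIf
\State Run \textsc{WordTest} on the strands in order of nondecreasing size, until one fails
\If{no strand fails} \Return yes \EndIf
\State Remove $A_x$ from $L(x)$ for every vertex $x$ of the failed strand
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Examples}

Suppose that every list has two parts, and that a connected family of constraints forces all vertices into the same part. Let the first parts encode an inconsistent linear system modulo $2$, and the second parts one modulo $3$. The first parts lie in one strand. It fails, since summing the letters of each $\nu_x$ would solve the system modulo $2$. A single test therefore removes all the first parts, and the second parts fail in the same way modulo $3$.

Dense matrices already arise from a sparse system $Az\equiv0\pmod 4$. One first solves it modulo $2$. The carry $Az/2$ is then a linear function of that solution, modulo the column space of $A$. Its matrix need not be sparse, but it can be applied using a solver for $A$ modulo $2$.

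\section{Proofs}

\textbf{Proof of Theorems \ref{main} and \ref{csp}.}
Given $G$, put $\mathbf A_x=(V(H);\phi)$ for $x\in V(G)$. Let $L(x,y)$ consist of the homomorphisms to $H$ from the subdigraph induced by $\{x,y\}$. For $CSP(\mathbb H)$, take one vertex for each variable and one for each constraint. The values of a constraint vertex are the tuples of its relation (if the relation is empty, reject). The pair lists say that a tuple agrees with the variables in its scope.

In both cases $d$ and $k$ depend only on the target, and the network is built in time $O(n^2)$. Algorithm \ref{alg} is correct by Lemmas \ref{pre} and \ref{accept}. It has the stated running time by Lemma \ref{time}. \qed

\subsection{PreProcessing and List Update}

\begin{lemma}\label{pre}
No deletion made by Algorithm \ref{alg} destroys a solution. All calls to \textsc{PreProcessing} together take time $O(n^2\log n)$.
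\end{lemma}
\pf Let $g$ be a solution. Along an arc from $(x,A)$ to $(y,B)$, $g(x)\in A$ implies $g(y)\in B$. So $g$ survives the deletions for (S2), and it clearly survives those for (S1). If $g(x)\in A_x$ at one vertex of a strand, then this holds at all of them, and the one-letter words $g(x)$ show that the strand passes.

Each list or pair list changes $O(1)$ times, so (S1) is maintained in total time $O(n^2)$. Deletions only add arcs to the implication digraph, which has $O(n)$ nodes. Its strong components can therefore be maintained in total time $O(n^2\log n)$ \cite{BFGT}. When two components merge, we enforce (S2) for the newly joined pairs of nodes. Each pair is treated once. \qed

\subsection{Correctness Proof for the Main Algorithm}\label{correct}

The Prague condition is equivalent to the following one, for all closed walks $Q$ and all $a\in X_v$:
\begin{equation}\label{P}
\text{for all large $t$, the set $\{a\}+Q^t$ is the part at $v$ of the block of $a$ on $J$.}
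\end{equation}
Indeed, these sets are nonempty and lie in the block of $a$. For large $t$ each is fixed by a power of $Q$, so the Prague condition gives (\ref{P}). The converse follows from $A=A+Q^t$.

Let $g$ be a graph homomorphism between shapes that sends variables to variables and constraints to constraints. The \emph{pullback} of $X$ along $g$ has the set $X_{g(v)}$ at the node $v$.

\begin{lemma}\label{closure}
Prague systems are closed under taking restrictions, blocks, finite products, finite unions, images under morphisms, and pullbacks. So are certified systems. The blocks of a product of Prague systems are the products of their blocks.
\end{lemma}
\pf Restrictions, blocks and disjoint unions are immediate. For products, (\ref{P}) holds coordinatewise and identifies the blocks, and $\otimes$ combines the solutions. For a pullback, apply (\ref{P}) to the image of a closed walk covering $J$. This shows that the blocks on $J$ are the pullbacks of the blocks on $g(J)$, and that (\ref{P}) holds.

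Let $f:X\to Y$ be onto, and let $B+Q=B$ in $Y$. Let $A_i$ be the preimage under $f$ of the set reached from $B$ after $i$ steps of $Q$. Each step maps $A_i$ into $A_{i+1}$. By (\ref{P}) for the rotations of $Q$, each $A_i$ is a union of parts of blocks. The corresponding set of blocks can only grow along the closed walk, so it is constant. The union of these blocks is a full preimage under $f$ at every node of $Q$. Its image is therefore a union of blocks of $Y$, and $Y$ is Prague. Each block of $Y$ contains the image of a block of $X$, so it passes if $X$ is certified. Finally, a union is an image of a disjoint union. \qed

For large $\ell\equiv1\pmod q$, the system $W(X)$ is an image of $X^\ell$, because words can be padded by $a^q$. So if $X$ is Prague then $W(X)$ is Prague, and it is linked or certified when $X$ is.

\begin{lemma}\label{spread}
Let $X$ be Prague, let $x$ be a variable, and let $h_x:X_x\to C$ be a map. There are a connected set $I\ni x$ and maps $h_v:X_v\to C$, $v\in I$, compatible with $\pi$, with the following property. Every edge leaving $I$ joins a constraint $c\in I$ to a variable $y\notin I$, and $h_c$ does not factor through $X_y$.
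\end{lemma}
\pf Take a maximal connected $I$ to which $h_x$ extends compatibly. Suppose that an edge $uv$ with $u\in I$, $v\notin I$ violates the conclusion. Then the walk $u,v,u$ fixes every fibre of $h_u$. So does a closed walk at $u$ with node set $I$. By the Prague condition for their concatenation, each fibre is a union of parts of blocks on $I\cup\{v\}$. Hence the maps extend to $v$, a contradiction. \qed

A subsystem $Y$ \emph{absorbs} $X$ through a morphism $T:X^m\to X$, $m\ge2$, if $T$ takes a value in $Y$ whenever at most one argument lies outside $Y$. The next lemma is the core of the proof.

\begin{lemma}\label{absorb}
Let $X$ be certified and let $Y$ absorb $X$ through $T$. If $T(a,\dots,a)=a$ for all elements $a$ of $Y$, then $Y$ is certified. In any case $Y$ has a certified subsystem.
\end{lemma}
\pf The second statement follows from the first. Put $\delta(a)=T(a,\dots,a)$ and choose $t\ge1$ with $\delta^{2t}=\delta^t$. Then apply the first statement to $\delta^t(Y)$ and $\delta^{2t-1}\circ T$.

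For the first statement we begin by showing that $Y$ is Prague, as in \cite{BK14}. Let $Q$ be a closed walk at $v$, and let $a,b\in Y_v$ lie in one block of $X$ on the nodes of $Q$. Choose $t$ such that (\ref{P}) holds in $X$ for all starting elements. For $t'\ge mt$ we build $m$ lifts of $Q^{t'}$ from $a$ to $b$. The $j$th stays in $Y$ for the first $(j-1)t$ rounds and for the last $t'-jt$ rounds, which is possible since $Y$ is a subsystem. The $t$ rounds between are filled in $X$ using (\ref{P}). At each position at most one lift is outside $Y$. Applying $T$ gives a lift from $a$ to $b$ in $Y$, so $Y$ satisfies (\ref{P}).

We show that the blocks of $Y$ pass by induction on the number of nodes, for all $X,Y,T$ at once. It remains to treat a block on the whole shape $J$, with $J$ connected. Replace $Y$ by this block and $X$ by the block containing it. The product $Y\times\dots\times X\times\dots\times Y$ is linked and its image under $T$ meets $Y$, so $T$ still maps it into $Y$. Both $X$ and $Y$ are certified on every proper connected subset of $J$. Fix a solution $\mu$ of $W(X)$.

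\medskip\noindent\emph{Operators.}
For $1\le j\le m$ let $Z^j\subseteq X^{m-1}$ consist of the tuples with at most one entry outside $Y$, regarded as the arguments of $T$ other than the $j$th. Let $O$ be the disjoint union of the systems $W(Z^j)$. By Lemma \ref{closure}, each $W(Z^j)$ is Prague and linked, and $O$ is certified on every proper connected subset of $J$.

An element $o\in W(Z^j_v)$ defines an endomorphism $o^\#$ of $F(Y_v)$. It sends a letter $a$ to the word obtained from $o$ by inserting $a$ in position $j$ of each letter and applying $T$. These endomorphisms preserve degree, and $\pi\circ o^\#=(\pi o)^\#\circ\pi$.

\medskip\noindent\emph{Approximate solutions.}
For each variable $y$ let $K_y$ be a normal subgroup of $F(Y_y)$ that consists of elements of degree $0$ and is invariant under $O_y$. Suppose that $\nu_v\in W(Y_v)$ satisfy
\[
\pi(\nu_c)\in\nu_yK_y\quad\text{for every edge }cy.
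\]
Initially we take $K_y$ to be all elements of degree $0$, and $\nu$ arbitrary. If all $K_y$ are trivial, then $Y$ passes. Otherwise choose $x$ with $K_x\ne1$. By nilpotence, $[K_x,F(Y_x)]K_x^p$ is a proper invariant subgroup of $K_x$ for some prime $p$. Let $K'$ be a maximal proper invariant subgroup of $K_x$ containing it. Then $K'$ is normal, and $S=K_x/K'$ is central in $F(Y_x)/K'$. Also, $S$ is a simple module over the ring generated by the operators from $O_x$. It suffices to change $\nu$ so that $K_x$ can be replaced by $K'$.

Apply Lemma \ref{spread} to $O$, with $h_x(o)$ the linear map that $o^\#$ induces on $S$. Let $I$ be the resulting set.

\medskip\noindent\textbf{Case 1: $I=J$.}
Since $W(Z^j)$ is linked, all its elements at $x$ induce the same map $\alpha_j$ on $S$. Let $\widehat T(w_1,\dots,w_m)$ be the image of $w_1\otimes\dots\otimes w_m$ under $T$. Here one argument may lie in $W(X_v)$ and the others lie in $W(Y_v)$. As a function of an argument $w_j\in W(Y_v)$, it has the form
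\[
o_1^\#(w_j)\cdots o_\ell^\#(w_j),\qquad o_i\in W(Z^j_v),\quad \ell\equiv1\pmod q.
\]
There is one factor for each letter of $w_1\otimes\dots\otimes w_{j-1}$, and a single factor if $j=1$. So at a variable $y$, multiplying $w_j$ by $z\in K_y$ does not change the value modulo $K_y$. At $x$ it changes the value modulo $K'$ by the central element $\alpha_j(z)$, whatever the other arguments are.

At each node $v$ put $T_0=\widehat T(\nu_v,\dots,\nu_v)$, and let $T_i$ be the same expression with $\mu_v$ in position $i$. Define
\[
\nu'_v=T_1T_0^{-1}T_2T_0^{-1}\cdots T_0^{-1}T_m\in W(Y_v).
\]
The family $\nu'$ satisfies every edge condition modulo $K_y$. Suppose $\pi(\nu_c)=\nu_xz$. Since $\pi(\mu_c)=\mu_x$, the elements $\pi(\nu'_c)$ and $\nu'_x$ differ in $S$ by
\[
\sum_i\sum_{j\ne i}\alpha_j(z)-(m-1)\sum_j\alpha_j(z)=0.
\]

\medskip\noindent\textbf{Case 2: $I\ne J$.}
Let $\Phi_v$ be the set of self-maps of $F(Y_v)$ obtained from the identity and the maps $o^\#$ by composition and pointwise product. These sets form a system, and all their members fix $1$. By induction on the expression, each $f\in\Phi_y$ preserves congruence modulo $K_y$. Likewise, each $f\in\Phi_x$ induces a linear map on $S$ and satisfies $f(gz)\equiv f(g)f(z)\pmod{K'}$ for $z\in K_x$. The induced maps form a finite ring with a faithful simple module, hence a simple ring.

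Take such an expression and let each operator in it range over a chosen block of $O$ on $I$. By Lemma \ref{closure} this gives a certified subsystem of $\Phi|I$. All its members at $x$ induce the same map on $S$. Let $M$ be the union of those subsystems for which this map is the identity. Then $M$ is a certified system of monoids under composition.

Let $cy$ be an edge leaving $I$. There are $o_1,o_2\in O_c$ with the same image in $O_y$ and with $h_c(o_1)\ne h_c(o_2)$. The map $\Delta(g)=o_1^\#(g)\,o_2^\#(g)^{-1}$ lies in $\Phi_c$ and \emph{vanishes at $y$}, meaning that it induces the constant map $1$ on $F(Y_y)$. In our simple ring we can write
\[
1=\sum_i\lambda_i\,\big(h_c(o_1)-h_c(o_2)\big)\,\lambda'_i .
\]
Express $\lambda_i,\lambda_i'$ through operators at $x$, and replace each operator by one at $c$ from the same block. The pointwise product of the maps $\lambda_i\circ\Delta\circ\lambda'_i$ is then a member of $M_c$ that vanishes at $y$. Such members form an ideal. So every member of the minimal ideal $M^*_c$ of $M_c$ vanishes at $y$.

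Surjective homomorphisms of finite monoids map minimal ideals onto minimal ideals, so $M^*$ is a subsystem of $M$. Each element of a minimal ideal lies in a subgroup. Hence, for a suitable $t$, composition of $t+1$ factors is an operation through which $M^*$ absorbs $M$, and $f^{t+1}=f$ on $M^*$. As $I$ has fewer nodes than $J$, induction shows that $M^*$ passes.

Evaluate a solution of $W(M^*)$ by pointwise products. This gives maps $f_v\in\Phi_v$, $v\in I$, that commute with $\pi$ and vanish along every edge leaving $I$. Since the words have degree $1$, the map $f_x$ induces the identity on $S$. Take a solution $\rho$ of $W(Y)|I$ and put
\[
\nu'_v=\nu_v\,f_v(\nu_v^{-1}\rho_v)\quad(v\in I),\qquad \nu'_v=\nu_v\quad(v\notin I).
\]
These elements have degree $1$. Nothing changes on the edges that are not inside $I$. For an edge $cy$ inside $I$ with $\pi(\nu_c)=\nu_yz$ we get
\[
\pi(\nu'_c)=\nu_yz\,f_y(z^{-1}\nu_y^{-1}\rho_y).
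\]
This is congruent to $\nu'_y$ modulo $K_y$, and modulo $K'$ if $y=x$. Every edge at $x$ is inside $I$, so we are done. \qed

We now bring in the algebras. A subalgebra $B$ of $A$ is \emph{absorbing} if some term takes a value in $B$ whenever at most one argument is outside $B$. We write $\alpha\prec\beta$ for a covering pair of congruences. A unary map $f$ \emph{collapses} the pair if $f(\beta)\subseteq\alpha$. We use the following known facts.
\begin{itemize}
\item[(F1)] If $A$ and $B$ have no proper absorbing subalgebra, then a subdirect subalgebra of $A\times B$ that is connected as a bipartite graph equals $A\times B$ \cite[Theorem 2.3]{BK12}.
\item[(F2)] An abelian algebra is affine, and a solvable algebra has a Maltsev term \cite[Chapters 7 and 9]{HM}; see also \cite{BKS}.
\item[(F3)] The $(\alpha,\beta)$-\emph{minimal sets} are the minimal images of unary polynomials that do not collapse $\alpha\prec\beta$. Each is the image of an idempotent polynomial. If $V$ is one and the polynomial $f$ does not collapse the pair, then $g\circ f\circ g'$ is the identity on $V$ for some polynomials $g,g'$ \cite[Theorem 2.8]{HM}.
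\item[(F4)] Let $A/\theta$ be simple and affine, and let $V$ be a $(\theta,1_A)$-minimal set. The algebra induced on $V$ by the polynomials of $A$ is Maltsev, nilpotent and of prime power order. Its only idempotent unary polynomials are the identity and the constants \cite[4.31, 4.36, 13.9]{HM}. (The set $V$ is a single trace, so it equals its body.)
\item[(F5)] An algebra is \emph{supernilpotent} if some higher commutator $[1,\dots,1]$ vanishes. This is a universal condition on polynomials. It passes to subalgebras, to finite products, and to $(e(A);e\circ\phi)$ for an idempotent polynomial $e$. Finite supernilpotent algebras are nilpotent \cite{KS}. Nilpotent Maltsev algebras of prime power order with finitely many operations are supernilpotent \cite[Section 7]{AM}.
\item[(F6)] Let $A$ be a finite idempotent supernilpotent Maltsev algebra, and let $P_A$ be the product of the primes up to $|A|$. For every $\ell\equiv1\pmod{P_A}$, $A$ has an $\ell$-ary term whose value depends only on the counts modulo $P_A$ of the subsequences of length at most $|A|/2$ of its input \cite[Lemma 2.3]{Zhuk26}.
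\end{itemize}

The terms in the next lemma are the pointed terms of \cite{BKS}. We include the short argument.

\begin{lemma}\label{point}
Let $C$ be a simple nonabelian algebra with no proper absorbing subalgebra. Let $\gamma\in C^m$ list each element of $C$ three times. For each $i$ there is a term $t_i$ with value $\gamma_i$ on all tuples that differ from $\gamma$ in at most one place.
\end{lemma}
\pf Let $Z$ be the set of these tuples and $R\le C^Z$ the set of restrictions of term operations. We show that $R=C^Z$. The projection on two coordinates contains the diagonal and one further pair. It is connected by simplicity, and full by (F1).

Suppose that $R'$ is a projection that is not full, on a minimal set of coordinates. Powers of $C$ have no proper absorbing subalgebra, as one sees from projections and fibres. By (F1) and simplicity, each coordinate of $R'$ is therefore a function of the others. Fixing all but three coordinates gives a homomorphism $C^2\to C$ whose fibres are graphs of automorphisms. So the diagonal is a class of a congruence of $C^2$, and $C$ is abelian, a contradiction. \qed

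\begin{lemma}\label{collapse}
Let $A/\theta$ be simple and abelian. Call a term $t(x,\bar y)$ anchored if $t(x,\bar y)=x$ holds in $A/\theta$. If $A$ is not supernilpotent, then some polynomial $t(\cdot,\bar u)$ with $t$ anchored collapses a covering pair of congruences of $A$.
\end{lemma}
\pf On the affine algebra $A/\theta$ the weak NU identities force $\phi=k^{-1}(x_1+\dots+x_k)$. So $A/\theta$ is $\mathbb Z_p$ for a prime $p$, and some term $s$ acts on it as $x-y+z$.

Suppose that no polynomial as in the statement exists. Then no polynomial that is nonconstant modulo $\theta$ collapses a covering pair. Indeed, a power $t(\cdot,\bar u)$ of such a polynomial would have slope $1$ on $\mathbb Z_p$. The term $s(t(x,\bar y),t(z,\bar y),z)$ would then be anchored and would yield a collapsing polynomial.

Let $V=e(A)$ be a $(\theta,1_A)$-minimal set, with $e$ idempotent. Then $e$ is the identity modulo $\theta$, so it collapses no covering pair. Thus $V$ contains a minimal set of each covering pair, and by (F3) and (F4) that set is $V$ itself. Since the algebra induced on $V$ is nilpotent, every covering pair is abelian. So $A$ is solvable and has a Maltsev term $s'$.

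Suppose that $a\notin V$, and put $b=e(a)$. The polynomial $f(x)=s'(x,e(x),b)$ fixes $a$ and $b$ and is constant modulo $\theta$. Let $\beta$ be the congruence generated by $(a,b)$, and let $\alpha\prec\beta$. Then $f$ does not collapse this pair. By (F3), some $g\circ f\circ g'$ is the identity on $V$. This is impossible, because $V$ meets two $\theta$-classes. Hence $A=V$, and $A$ is supernilpotent by (F4) and (F5). \qed

In a \emph{system of algebras} each $X_v$ is an algebra and each $\pi$ is a homomorphism. For a subsystem $Y$, the generated subalgebras form a subsystem $\langle Y\rangle$. It is a finite union of images of powers of $Y$, so it is certified if $Y$ is.

The next proof reduces to supernilpotent algebras, as Zhuk does for terms in \cite{Zhuk26}. Its last case finds a retraction by solving a smaller auxiliary instance, an idea of Mar\'oti \cite{Mar}.

\begin{lemma}\label{solve}
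A certified system of algebras with $|X_x|\le d$ at every variable has a solution.
\end{lemma}
\pf We may assume that the shape is connected and has an edge. Call an algebra $X_x$ at a variable \emph{bad} if it is not supernilpotent.

Suppose first that none is bad. Represent a solution of $W(X)$ by words of a common length $\ell\equiv1\pmod q$. By (F5) and (F2), fact (F6) applies to $\Pi$. Apply its $\ell$-ary term to the word at each node. On each edge $cx$, the projection of the word at $c$ equals the word at $x$ in $F(X_x)$. So the values form a solution.

In general we use lexicographic induction on three numbers: the largest size of a bad algebra, the number of isomorphism types of bad algebras of that size, and $\sum_v|X_v|$. By (F5), passing to a proper subsystem of subalgebras lowers this triple. Let $A=X_x$ be a largest bad algebra, and let $\theta$ be a maximal congruence of $A$.

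\medskip\noindent\textbf{Case 1: some $X_v$ has a proper absorbing subalgebra.}
Let $T$ be the witnessing term. Consider all pairs $(u,B)$ where $B$ is a proper subalgebra of $X_u$ absorbing through $T$. Draw an arc from such a pair to its image or preimage at an adjacent node whenever that set is proper. Take a strong component with no outgoing arc, and let $I$ be its set of nodes. By the Prague condition for a closed walk through all its pairs, these pairs form a union of blocks on $I$.

A step along an edge leaving $I$ gives the full set, so it goes from a constraint to a variable. Taking the full sets outside $I$ therefore gives a proper subsystem of subalgebras, which absorbs $X$ through $T$. It is certified by Lemma \ref{absorb}, and induction applies.

\medskip\noindent\textbf{Case 2: Case 1 does not hold and $C=A/\theta$ is nonabelian.}
Apply Lemma \ref{spread} to the quotient map $A\to C$. All the maps $h_v$ are surjective homomorphisms. For an edge $cy$ leaving $I$, the image of $X_c$ in $C\times X_y$ is connected, because $C$ is simple and $h_c$ does not factor through $X_y$. By (F1) this image is full.

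Take $\gamma$ and $t_1,\dots,t_m$ from Lemma \ref{point}. By what we just showed, the sets $h_v^{-1}(\gamma_i)$ on $I$ and $X_v$ elsewhere form a proper subsystem $Y^i$ of subalgebras. The product $Y^1\times\dots\times Y^m$ absorbs $X^m$ through
\[
T(a^1,\dots,a^m)=\big(t_i(a^1_1,a^2_2,\dots,a^m_m)\big)_{1\le i\le m}.
\]
By Lemma \ref{absorb} the product has a certified subsystem. Its first projection generates a certified subsystem of subalgebras inside $Y^1$, and induction applies.

\medskip\noindent\textbf{Case 3: $A/\theta$ is abelian.}
Let $M_v$ consist of the polynomials $t(\cdot,\bar u)$ of $X_v$ with $t$ anchored. This is a system of monoids. It is a finite union of images of powers of $X$, so it is certified. As in the proof of Lemma \ref{absorb}, the minimal ideals form an absorbing subsystem $M^*$, which is certified by that lemma. Let $E=\langle M^*\rangle$, with $\phi$ acting pointwise.

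By Lemma \ref{collapse}, some member of $M_x$ collapses a pair $\alpha\prec\beta$. The members that do so form an ideal closed under $\phi$. Hence every member of $E_x$ collapses this pair, and none is injective.

Pull $E$ back to the shape in which each variable $y$ is replaced by copies $(y,a)$, $a\in X_y$. Then take the image under evaluation at $a$ at each node $(y,a)$. The result is a certified system of algebras. The algebra at $(y,a)$ is a subalgebra of $X_y$. It is proper whenever $X_y\cong A$, since the terms are anchored. So this system has a solution by induction. The solution is a morphism $f:X\to X$ with $f_v\in E_v$ at every node.

Let $e$ be an idempotent power of $f$. With the operations $e_v\circ\phi$, the image $e(X)$ is a certified system of algebras. At each variable either the algebra is unchanged or it is smaller, and it is smaller at $x$. By (F5), supernilpotent algebras stay supernilpotent. So induction gives a solution of $e(X)\subseteq X$. \qed

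\begin{lemma}\label{accept}
If Algorithm \ref{alg} returns yes, the initial network has a solution.
\end{lemma}
\pf The final lists form a system $X$, with a variable for each vertex and a constraint for each pair of distinct vertices. Suppose $A+Q=A$ for a closed walk $Q$ of positive length. The sets met at variables along $Q$ lie in one strong component of the implication digraph. By (S2) there is one such set for each variable of $Q$. Together with their preimages at the constraints of $Q$, they form a union of blocks, again by (S2). So $X$ is Prague.

A block on a single node passes trivially. For any other block, its parts at variables are the sets $A_x$ of one strand. The word test supplies the $\nu_x$. A constraint with both variables in the block receives a word by the definition of $K_{xy}$. A constraint with one variable in the block receives any preimage of $\nu_x$. So $X$ is certified.

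The system $\langle X\rangle$ lies inside the initial lists, and it has a solution by Lemma \ref{solve}. \qed

\subsection{Running Time}

Put $\tau_0=2$, $\delta_j=(\omega-\tau_j)/(\omega-1)$ and $\tau_{j+1}=\tau_j+\delta_j$. Then $\tau_c$ is the exponent of Theorem \ref{main}, and the $\delta_j$ are nonincreasing. Given $N$, put $b_0=1$ and $b_{j+1}=\lceil N^{1-\delta_j}\rceil$.

We consider maps, not necessarily linear, between vectors of length $O(N)$ over fixed finite sets. Such a map has \emph{level $j$} if we have a procedure that evaluates it on any $b_j$ inputs in total time $b_jN^{\tau_j-1+o(1)}$. Larger batches can be split, so level $j$ implies level $j+1$. A map composed of a bounded number of maps of level $j$ has level $j$.

We use two facts about matrices over a finite field $\mathbb E$.
\begin{itemize}
\item[(L1)] Let $A$ have rank $\varrho$. Let $R_1,R_2$ be random upper and lower unitriangular Toeplitz matrices. The first $\varrho$ leading principal minors of $R_1AR_2$ are nonzero with probability at least $1-\varrho(\varrho+1)/|\mathbb E|$ \cite{KaSa}.
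\item[(L2)] Consider a block Hankel matrix with $m\times m$ blocks of order $s$, where $|\mathbb E|$ exceeds a suitable polynomial in $ms$. A randomized algorithm using $ms^\omega(ms)^{o(1)}$ field operations returns either a representation of its inverse or failure. On an invertible matrix it fails with probability at most $1/2$. The inverse can then be applied to $s$ vectors within the same bound \cite{BJMS}; see also \cite{EGGSV}.
\end{itemize}

The next lemma is a variant of the block projections of \cite{EGGSV}.

\begin{lemma}\label{krylov}
Let $B$ be a matrix of order $ms$ whose leading principal minors are nonzero. Let $D$ be block diagonal with blocks $d_iI_s$, let $U$ be the column of blocks $u_iI_s$, and put $S=DB$. Then $\det[U,SU,\dots,S^{m-1}U]$ is a nonzero polynomial in the $d_i$ and $u_i$.
\end{lemma}
\pf Work over the algebraic closure. If $\sum_iS^iUf_i=0$, then $f(t)=\sum_if_it^i$ satisfies $Uf=(t-S)g$ for a polynomial vector $g$. With $e_i=1/d_i$ and $c_i=u_i/d_i$ this reads, block by block,
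\begin{equation}\label{pencil}
c_if=te_ig_i-(Bg)_i\quad(1\le i\le m),\qquad \deg f\le m-1,\quad\deg g\le m-2 .
\end{equation}
This is a square linear system in the coefficients of $f$ and $g$. It suffices to show that its determinant is a nonzero polynomial in the $c_i,e_i$. For $m=1$ this is clear.

For $m>1$ put $e_1=0$ and keep the other parameters nonzero. The first equation gives $\deg f\le m-2$. The others then give $\deg g_i\le m-3$ for $i>1$. Eliminate $g_1$ using the first equation. What remains is (\ref{pencil}) for the Schur complement of $B_{11}$, with $m-1$ blocks and with $c_i$ replaced by $c_iI_s-c_1B_{i1}B_{11}^{-1}$. Its determinant is a polynomial that is nonzero at $c_1=0$, by induction. So for generic parameters only the zero solution exists. \qed

\begin{lemma}\label{inverse}
Fix a prime $p$, and let $A:\mathbb F_p^N\to\mathbb F_p^N$ be a linear map of level $j$. In expected time $N^{\tau_{j+1}+o(1)}$, and without error, we can construct a linear map $A^-$ of level $j+1$ with $AA^-A=A$.
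\end{lemma}
\pf Work in an extension $\mathbb E$ of $\mathbb F_p$ whose size is a sufficiently large polynomial in $N$. Applying $A$ to a vector over $\mathbb E$ amounts to $O(\log N)$ applications over $\mathbb F_p$. Toeplitz matrices are applied by fast polynomial multiplication. Put $s=b_{j+1}$ and $m=\lceil N/s\rceil$, and choose $R_1,R_2$ as in (L1).

For a trial rank $\varrho$, let $B_\varrho$ be the leading $\varrho\times\varrho$ submatrix of $R_1AR_2$. Pad it by an identity matrix to a matrix $B$ of order $ms$. Choose $D$ and $U$ as in Lemma \ref{krylov}, and a row $V$ of scalar blocks, all at random. Put $S=DB$ and $K=[U,SU,\dots,S^{m-1}U]$. Let $K'$ have the block rows $V,VS,\dots,VS^{m-1}$. The matrix $K'SK$ is block Hankel, with blocks $VS^iU$.

If $\varrho$ exceeds the rank of $A$, then $K'SK$ is singular. Otherwise it is invertible with high probability. This follows from (L1) and the Schwartz--Zippel lemma, with Lemma \ref{krylov} applied to $B$ for $K$ and to $B^{T}$ for $DK'^{T}$. When it is invertible,
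\[
B^{-1}=K\,(K'SK)^{-1}K'D .
\]

Computing the Hankel blocks takes $O(m)$ applications of $S$ to $s$ vectors. So does applying $K'$ to $s$ vectors, or $K$ by Horner's rule. As $s\ge b_j$, this costs $msN^{\tau_j-1+o(1)}=N^{\tau_j+o(1)}$. The cost in (L2) is
\[
ms^\omega N^{o(1)}=N^{\omega-\delta_j(\omega-1)+o(1)}=N^{\tau_j+o(1)}.
\]
Hence binary search, with $O(\log N)$ repetitions of (L2) per step, finds the rank with high probability within this time. We can then apply $B^{-1}$ to $s$ vectors in time $N^{\tau_j+o(1)}=sN^{\tau_{j+1}-1+o(1)}$.

For the true rank, $C=R_2\,\mathrm{diag}(B_\varrho^{-1},0)\,R_1$ satisfies $ACA=A$. Fix an $\mathbb F_p$-linear retraction $\mathbb E\to\mathbb F_p$, and let $A^-v$ be the result of applying it to each entry of $Cv$. Then $AA^-A=A$. Finally, check this identity on the $N$ unit vectors, in time $N^{\tau_{j+1}+o(1)}$. Start again if the check or an earlier step fails. \qed

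\begin{lemma}\label{test}
There is $c=c(d,k)$ such that the word test on a strand of size $s$ can be decided without error in expected time $s^{\tau_c+o(1)}$.
\end{lemma}
\pf Let $\mathcal B$ be the subgroup of $\prod_xF(A_x)$ defined by the conditions $(\nu_x,\nu_y)\in K_{xy}$. All coordinates of an element of $\mathcal B$ have the same degree. So the strand passes exactly when the degrees of a generating set of $\mathcal B$ generate $\mathbb Z_q$.

\medskip\noindent\emph{Removing redundant conditions.}
By (S1) and (S2), $K_{xy}$ is subdirect. By Goursat's lemma, its condition is a conjunction of equivalences $\nu_x\in C\Leftrightarrow\nu_y\in C'$ for certain cosets $C,C'$. Regard these as edges on the $O(s)$ nodes $(x,C)$, and take a spanning forest. The $O(s)$ conditions that contribute its edges imply all the others. This step takes time $O(s^2)$.

The groups are nilpotent, so we can treat each Sylow subgroup separately. We are left with a product $\Gamma$ of at most $N=O(s)$ $p$-groups of bounded order, and at most $N$ subgroup conditions, each on two factors.

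\medskip\noindent\emph{Parametrizations.}
Central series of the factors give a normal series $\Gamma=\Gamma_0\ge\dots\ge\Gamma_h=1$ of bounded length, in which each factor of $\Gamma$ contributes a group of order $1$ or $p$ to each quotient. A \emph{parametrization} of a subgroup $B\le\Gamma$ consists of maps $\lambda_i:\mathbb F_p^N\to B\cap\Gamma_i$, $0\le i<h$, such that $v\mapsto\lambda_i(v)\Gamma_{i+1}$ is a homomorphism onto $(B\cap\Gamma_i)\Gamma_{i+1}/\Gamma_{i+1}$. The images of the unit vectors generate $B$. The group $\Gamma$ has a parametrization of level $0$.

Every subgroup of a finite $p$-group is reached by a chain in which each term is normal of index at most $p$ in the previous one. Follow such chains for all the conditions simultaneously. The subgroup we want is then obtained from $\Gamma$ in a bounded number of steps. Each step replaces the current subgroup $B$ by the kernel of a homomorphism $\psi:B\to\mathbb F_p^N$ of level $0$. We show how to update the parametrization.

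\medskip\noindent\emph{Passing to a kernel.}
By downward induction on $i$ we construct $\sigma_i:\mathbb F_p^N\to B\cap\Gamma_i$ such that $E_i=\psi\circ\sigma_i$ is a linear projection onto $\psi(B\cap\Gamma_i)$. Start with $\sigma_h=1$ and $E_h=0$. Given $\sigma_{i+1}$, put
\[
A=(1-E_{i+1})\circ\psi\circ\lambda_i .
\]
The elements $\lambda_i(v+v')$ and $\lambda_i(v)\lambda_i(v')$ differ by an element of $B\cap\Gamma_{i+1}$. So $A$ is linear, and its image is $(1-E_{i+1})\psi(B\cap\Gamma_i)$. Take $A^-$ from Lemma \ref{inverse}. The element
\[
\chi(v,w)=\lambda_i(v)\,\sigma_{i+1}\big(w-\psi(\lambda_i(v))\big)
\]
satisfies $\psi(\chi(v,w))=Av+E_{i+1}w$. Define
\[
\sigma_i(w)=\chi\big(A^-(1-E_{i+1})w,\;w\big),\qquad \lambda'_i(v)=\chi(v-A^-Av,\;0).
\]
Then $\psi\circ\sigma_i=AA^-(1-E_{i+1})+E_{i+1}$ is linear and fixes $\psi(B\cap\Gamma_i)$ pointwise, as required.

The map $\lambda'_i$ takes values in $\ker\psi\cap\Gamma_i$ and is a homomorphism modulo $\Gamma_{i+1}$. Let $g\in\ker\psi\cap\Gamma_i$, and choose $v$ with $\lambda_i(v)\in g\Gamma_{i+1}$. Then $Av=0$, so $\lambda'_i(v)\in g\Gamma_{i+1}$. Thus the $\lambda'_i$ parametrize $\ker\psi$.

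Altogether Lemma \ref{inverse} is used a bounded number $c$ of times, and every new map makes boundedly many calls to earlier ones. So the final parametrization has level $c$. Evaluating it on the unit vectors gives generators in time $N^{\tau_c+o(1)}$. \qed

\begin{lemma}\label{time}
Algorithm \ref{alg} runs in expected time $n^{\tau+o(1)}$, where $\tau=\tau_c$.
\end{lemma}
\pf A vertex lies in at most $2^d$ strands. So their sizes sum to $O(n)$, and they can be listed and sorted in time $n^{1+o(1)}$.

Consider an iteration that ends with the failure of a strand of size $s$. It tests only strands of size at most $s$. By Lemma \ref{test}, its tests take expected time $n^{1+o(1)}s^{\tau-1}$. It also deletes at least $s$ values. Since $\tau\ge2$, the cost per deleted value is at most $n^{\tau-1+o(1)}$. There are at most $dn$ values, so all such iterations together cost $n^{\tau+o(1)}$. The last iteration obeys the same bound, and Lemma \ref{pre} accounts for \textsc{PreProcessing}. \qed

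\end{document}
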